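# Minimax Rates for Multi-View Pretraining and Fine-Tuning in Neural Knowledge Graph Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge graph models are often trained in two stages: entity coordinates are extracted from unlabeled side information, and relation-specific networks are then fitted to labeled triples. Consider $N$ entities, $K$ relations, $n$ labels, and $\beta$-smooth scores of $d$-dimensional coordinates. Zhang, Rácz and Liu bound the risk of this pipeline by $(K/n)^{\beta/(\beta+d)}\operatorname{polylog}(n)+u$, where $u$ is the pretraining error. Under the same assumptions, we show that penalized fine-tuning removes the polylogarithmic factor and replaces $u$ by
$$
\min\Big\{u,\ \frac Nn\log\Big(e+\min\Big\{N,\frac{nu^\beta}{N}\Big\}\Big)\Big\}.
$$
For linear Gaussian views we also sharpen $u$ and prove a matching lower bound. This determines the end-to-end minimax risk up to constants, simultaneously in $n$, $N$, $K$, and the number, dimensions and noise levels of the views. Fitting the relations separately on frozen coordinates can lose a factor of order $K$, whatever the network size.

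## 1 Introduction

A knowledge graph (KG) records facts as (head, relation, tail) triples. Few of the possible triples are labeled, but most entities come with descriptions or other side information. A predictor can therefore learn about an entity from its side information and from the labeled triples that contain it. We determine how these two sources combine.

The Pretrained Neural Knowledge Graph (PNKG) framework of Zhang, Rácz and Liu [2026], cited below as ZRL, uses the first source. It applies kernel principal component analysis (KPCA) to a weighted sum of view-specific Gram matrices, freezes the resulting coordinates, and fits a ReLU network for each relation. After the network size is optimized, their main result (Theorem 2) reads
$$
\|\widehat f-f^\star\|_P^2\lesssim (K/n)^{\beta/(\beta+d)}\operatorname{polylog}(n)+\mathcal E_{\rm pt}+\delta_{\rm opt}. \tag{1.1}
$$
Here $\mathcal E_{\rm pt}$ bounds the squared error of the pretrained subspace and $\delta_{\rm opt}$ is the optimization error. The pretraining term does not decrease with $n$, and no lower bound is given. ZRL list fine-tuning and data-driven view weights as open directions.

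Our answer is expressed through two quantities:
$$
\Phi_n:=\min\Big\{1,\Big(\frac Kn\Big)^{\frac{\beta}{\beta+d}},\frac{KN^2}{n}\Big\},
\qquad
\Psi_n(u):=\min\Big\{u,\ \frac Nn\log\Big(e+\min\Big\{N,\frac{nu^\beta}{N}\Big\}\Big)\Big\}.
$$
The first is the cost of learning the relations when the coordinates are known. The second is the additional cost of starting from coordinates with mean squared error $u$.

We make three contributions.

1. We construct a fine-tuned ReLU predictor with risk of order $\Phi_n+\Psi_n(\mathcal E_{\rm pt})+\delta_{\rm opt}$ under the assumptions of ZRL (Theorem 2 and Corollary 3). It does not need to know the pretraining error. It selects its network size, and its view weights from a finite menu, using the labels.
2. For linear Gaussian views, we prove that the minimax risk over all estimators is of exact order $\Phi_n+\Psi_n(\mathcal E_{\rm lin})$ (Theorem 4). The explicit quantity $\mathcal E_{\rm lin}$ can be $N$ times smaller than $\mathcal E_{\rm pt}$.
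3. We prove that every estimator that fits the relations separately pays at least order $\Psi_{n/K}(\mathcal E_{\rm lin})$. A sharper analysis of the frozen estimator therefore cannot yield our rate.

## 2 Related Work

**Statistical theory for KG learning.** Besides ZRL, the closest work is Liu, Cai and Li [2024]. Their oracle inequality for freely trainable embeddings charges $N\operatorname{polylog}(n)/n$ for the coordinates, regardless of the initialization. Choosing between the two estimators by validation would charge the smaller of this and $\mathcal E_{\rm pt}$, and would keep the polylogarithm in (1.1). We improve on that combination, identify exactly which logarithm is necessary, and supply the lower bounds.

**Latent-position models.** Gao, Lu and Zhou [2015] obtain the minimax rate $(\log N)/N$ for fully observed graphons of smoothness at least one. Klopp, Tsybakov and Verzelen [2017] and Xu [2018] treat sparse graphs, and Yu [2021] treats exact covariates on one side of a matrix. Our rate agrees with that of Gao, Lu and Zhou when $K=d=1$, $n=N^2$ and $u=1$. Our lower bound adapts their device of assigning nodes to well-separated row patterns. The new issue is how many such patterns remain confusable once the views are observed.

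**Inexact side information.** Chiang, Hsieh and Dhillon [2015] model a matrix as a feature-driven part plus a residual, and our penalty rests on a similar split. Yang and Ma [2026], Chen, Tang and Du [2026], and Tang et al. [2026] study imperfect side information in low-rank or bilinear models. Our scoring functions are nonparametric, which produces the threshold $n\asymp N/u^\beta$.

**Spectral aggregation.** Cai and Zhang [2018] give the optimal singular subspace rate for one noisy matrix. Ma and Ma [2024] and Baharav et al. [2025] analyze stacked and weighted decompositions of several matrices. Theorem 1 below is a variant of these results, included with a short proof because we need it uniformly in the number of views.

**Proof techniques.** We use the local Taylor networks of Yarotsky [2017] and penalized model selection in the style of Barron, Birgé and Massart [1999]. The covering bound of Zhang and Kileel [2023] for polynomial images contains a logarithm of the ambient dimension. We avoid it by combining Warren's sign-pattern bound with the classical covering bound for VC classes.

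## 3 The Fine-Tuned PNKG Framework

Throughout, $d,\beta,R_\star,S_\beta,B,\sigma_y,\kappa_A$ are the fixed model constants of Appendix B. The positive constants $C,c$ depend only on them and, in bounds on our estimator, on the penalty constant $C_{\rm pen}$.

### 3.1 Multi-view pretraining

The first stage is that of ZRL. View $s\in[S]$ is a matrix $E_s\in\mathbb R^{N\times m_s}$ with one row per entity. Let $K_s^{\rm obs}$ be $1/N$ times the Gram matrix of its rows under a positive-semidefinite kernel. For a probability vector $w$, let $\widehat Z(w)\in\mathbb R^{N\times d}$ contain the top $d$ orthonormal eigenvectors of $\sum_sw_sK_s^{\rm obs}$.

Fix a finite menu $\mathcal W$ of weights, possibly a singleton. The *mismatch* of a coordinate matrix $Z\in\mathbb R^{N\times d}$ is
$$
\mathcal E(Z):=\min_{w\in\mathcal W}\frac1N\big\|Z-\widehat Z(w)\widehat Z(w)^\top Z\big\|_F^2 .
$$
It vanishes exactly when $Z=\widehat Z(w)A$ for some $w\in\mathcal W$ and $A\in\mathbb R^{d\times d}$. We call such coordinates *frozen*.

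### 3.2 Supervised learning with penalized fine-tuning

We observe triples $X_i=(h_i,r_i,t_i)\in\mathcal X:=[N]\times[K]\times[N]$ and labels $Y_i=f^\star(X_i)+\varepsilon_i$ for $i\in[n]$. Write $L_n(f):=n^{-1}\sum_i\{Y_i-f(X_i)\}^2$.

For each resolution $k\in[n]$, Appendix A constructs $W_k\le Ck^{2d}$ fixed ReLU features $\widetilde\psi_{v,\alpha}:\mathbb R^{2d}\to\mathbb R$. Given $Z$ with rows $z_j$ and coefficients $|\theta_{r,v,\alpha}|\le S_\beta$, define
$$
f_{k,\theta,Z}(h,r,t):=\sum_{v,\alpha}\theta_{r,v,\alpha}\widetilde\psi_{v,\alpha}(z_h,z_t).
$$
Each relation head is a ReLU network of depth $O(\log(en))$ with $O(k^{2d}\log(en))$ weights. The penalty is
$$
\operatorname{pen}(k,Z):=\min\Big\{KN^2,\ Kk^{2d}+\log(en|\mathcal W|)+N\mathbf 1_{\{\mathcal E(Z)>0\}}\log\big(e+k^2\mathcal E(Z)\big)\Big\}.
$$
We minimize
$$
L_n(f_{k,\theta,Z})+C_{\rm pen}\operatorname{pen}(k,Z)/n \tag{3.1}
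$$
over $(k,\theta,Z)$ to within $\delta_{\rm opt}$. The predictor $\widehat f$ is the resulting function clipped to $[-B,B]$.

## 4 Theoretical Results

We treat pretraining first, then prediction, then optimality. Formal assumptions are in Appendix B and proofs are in Appendix C.

### 4.1 Subspace recovery for linear Gaussian views

Let $Z_{\rm sig}\in\mathbb R^{N\times d}$ be an orthonormal basis of the signal eigenspace shared by the views. Assumptions 1–5 of ZRL allow any mixture of linear, Gaussian distance and smooth inner-product kernels. Under them, their Theorem 1 states that for deterministic $w$, with probability at least $1-\delta$,
$$
\|\sin\Theta(\widehat Z(w),Z_{\rm sig})\|_F^2\le C_{\rm pt}\,\mathcal E_{\rm pt}(w,\delta),
\qquad
\mathcal E_{\rm pt}(w,\delta):=\frac{\mathcal B(w)^2+\mathcal V(w)/\delta}{\gamma(w)^2}. \tag{4.1}
$$
Here $\mathcal B,\mathcal V,\gamma$ are the kernel bias, variance and eigengap defined in their Section 4.1, and $C_{\rm pt}$ depends on their noise constants. We use (4.1) only in Corollary 3.

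**Assumptions.** For the minimax theorem we use the linear kernel with isotropic Gaussian noise of scale $\sigma_s$ and signal eigenvalues at least $\lambda_s$ (Assumption 4). Set
$$
\mathcal I:=\sum_{s=1}^S\frac{m_s\lambda_s}{\sigma_s^2}\min\Big\{1,\frac{N\lambda_s}{\sigma_s^2}\Big\},
\qquad
\mathcal E_{\rm lin}:=\min\{1,\mathcal I^{-1}\},
\qquad
w_s^\circ\propto\frac{m_s}{\sigma_s^2}\min\Big\{1,\frac{N\lambda_s}{\sigma_s^2}\Big\}.
$$

**Theorem 1 (Subspace recovery).** *Under Assumption 4, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\|\sin\Theta(\widehat Z(w^\circ),Z_{\rm sig})\|_F^2\le C\,\mathcal E_{\rm lin}\Big(1+\frac{\log(1/\delta)}{N}\Big).
$$

When all signal eigenvalues of view $s$ equal $\lambda_s$, the bound (4.1) is at best of order
$$
\delta^{-1}\Big(\sum_s\frac{m_s\lambda_s}{\sigma_s^2}\min\Big\{1,\frac{\lambda_s}{\sigma_s^2}\Big\}\Big)^{-1}.
$$
Theorem 1 gains up to a factor $N$ for weak views and depends only logarithmically on $1/\delta$.

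### 4.2 End-to-end risk bound

**Assumptions.** The triples are i.i.d. from an unknown law $P$ with uniform head and tail marginals (Assumption 1). The scores are $\beta$-smooth functions of bounded coordinates $Z^\star$ (Assumption 2). No model for the views is needed, because they enter only through the realized mismatch
$$
\mathcal E_\star:=\mathcal E(Z^\star).
$$
The risk is $\|f-f^\star\|_P^2:=\mathbb E_{X\sim P}\{f(X)-f^\star(X)\}^2$.

**Theorem 2 (End-to-end oracle inequality with fine-tuning).** *Suppose Assumptions 1 and 2 hold and $C_{\rm pen}\ge C_0$, where $C_0$ depends only on the model constants. For every realization of the views and every $\delta\in(0,1)$, with probability at least $1-\delta$ over the labeled sample,*
$$
\begin{aligned}
\|\widehat f-f^\star\|_P^2\le{}&C\min_{k\in[n]}\Big[\underbrace{k^{-2\beta}}_{\text{approximation}}+\underbrace{\frac{Kk^{2d}}n}_{\text{estimation}}+\underbrace{\min\Big\{\mathcal E_\star,\frac Nn\log(e+k^2\mathcal E_\star)\Big\}}_{\text{pretraining}}\Big]\\
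&+C\,\frac{\log(|\mathcal W|/\delta)}n+16\,\delta_{\rm opt}.
\end{aligned}\tag{4.2}
$$
*On the same event,*
$$
\|\widehat f-f^\star\|_P^2\le C\Big\{\Phi_n+\Psi_n(\mathcal E_\star)+\frac{\log(|\mathcal W|/\delta)}n\Big\}+16\,\delta_{\rm opt}. \tag{4.3}
$$

**Corollary 3 (General kernels).** *Suppose Assumptions 1–8 of ZRL hold and $C_{\rm pen}\ge C_0$. For $\delta,\delta'\in(0,1)$, with probability at least $1-\delta-\delta'$,*
$$
\|\widehat f-f^\star\|_P^2\le C\Big\{\Phi_n+\min_{w\in\mathcal W}\Psi_n\big(\mathcal E_{\rm pt}(w,\delta)\big)+\frac{\log(|\mathcal W|/\delta')}n\Big\}+16\,\delta_{\rm opt},
$$
*where $C$ may also depend on $C_{\rm pt}$.*

**Comparison with the frozen bound.** Take $\mathcal W=\{w\}$ and $\delta'=(p/en)^p$, where $p$ is the pseudo-dimension bound in ZRL's Theorem 2. Then $\log(1/\delta')/n$ is at most a constant times their estimation term. Moreover, $\Psi_n(u)\le u$, and $\Phi_n\le W^{-\beta/d}+KW/n$ for every network size $W$. Thus $\widehat f$ satisfies their inequality, up to constants, for every admissible $W$.

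**Interpretation of the three regimes.** For $u\le1$, the pretraining term depends on the number of labels per entity as follows.

| Labels per entity | Order of $\Psi_n(u)$ | Mechanism |
|---|---|---|
| $n/N\le u^{-1}$ | $u$ | Keep the coordinates frozen |
| $u^{-1}\le n/N\le u^{-\beta}$ | $N/n$ | Fit $d$ local parameters per entity |
| $n/N\ge u^{-\beta}$ | $\frac Nn\log(e+\min\{N,nu^\beta/N\})$ | Also select a cell for each entity |

The second threshold has a geometric explanation. At accuracy $\sqrt{N/n}$, the score is a polynomial on cells of width $(N/n)^{1/(2\beta)}$. Pretraining locates a typical entity to within $\sqrt u$, and a logarithm appears only when this uncertainty spans many cells.

### 4.3 Minimax optimality

**Assumptions.** Let $\mathcal M$ be the class of all models satisfying Assumptions 1–4 with $P$ uniform on $\mathcal X$ and $N(0,\sigma_y^2)$ label noise.

Call an estimator *relation-wise* if its predictions for relation $r$ use only the views, the triples $X_1,\dots,X_n$, and the labels $Y_i$ with $r_i=r$. The frozen PNKG objective splits over relations, so fitting its heads separately gives a relation-wise estimator for any architecture.

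**Theorem 4 (End-to-end minimax rate).** *Let $B,S_\beta,\sigma_y>0$, $\kappa_A\ge1$ and $R_\star\ge1+2\sqrt d$. For all $N\ge6d$, all $n,K,S\ge1$, and all $m_s\ge d$ and $\sigma_s,\lambda_s>0$,*
$$
c\{\Phi_n+\Psi_n(\mathcal E_{\rm lin})\}\le\inf_{\widetilde f}\sup_{\mathcal M}\mathbb E\|\widetilde f-f^\star\|_P^2\le C\{\Phi_n+\Psi_n(\mathcal E_{\rm lin})\}.
$$
*The infimum is over all estimators based on the views and the labeled sample. The upper bound is attained by $\widehat f$ with $\mathcal W=\{w^\circ\}$, $C_{\rm pen}=C_0$ and $\delta_{\rm opt}\le1/n$. Every relation-wise estimator satisfies*
$$
\sup_{\mathcal M}\mathbb E\|\widetilde f-f^\star\|_P^2\ge c\{\Phi_n+\Psi_{n/K}(\mathcal E_{\rm lin})\}.
$$

For example, let $\beta\ge\max\{2,d\}$, $n\asymp N^{5/4}$, $K\asymp N^{1/8}$ and $\mathcal E_{\rm lin}\asymp N^{-1/8}$. The minimax risk is of order $N^{-1/4}$, whereas every relation-wise estimator incurs at least order $N^{-1/8}$. An estimator that ignores the views incurs at least order $N^{-1/4}\log N$, by the case $\mathcal E_{\rm lin}=1$.

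## 5 Discussion

**Freezing and fine-tuning.** In the class $\mathcal M$, labels cannot reduce the order of the pretraining term until there are about $1/\mathcal E_{\rm lin}$ of them per entity. Beyond that point they can, and shared trainable coordinates let all $K$ relations contribute.

**Misalignment and view weighting.** Theorem 2 does not assume that the views share a subspace or align with the task. Any such failure is absorbed by $\mathcal E_\star$ and costs at most order $N\log(e+N)/n$. Choosing the weights from the labels costs $\log|\mathcal W|/n$.

**Limitations and future directions.** Problem (3.1) is nonconvex. As in ZRL, computation enters only through $\delta_{\rm opt}$, and we claim no polynomial-time algorithm. Our heads have prescribed hidden layers and use the model constants, so the result does not cover least squares over all ReLU networks of a given size. The lower bound is for linear Gaussian views, and the optimal pretraining error for nonlinear kernels is not determined here.

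## Appendix A. Additional Framework Details

Fix $k\in[n]$ and put $\Delta:=2R_\star/k$. For a grid point $v\in\{-R_\star+i\Delta:0\le i\le k\}^{2d}$ and a multi-index $|\alpha|\le\beta-1$, define
$$
\phi_v(x):=\prod_{l=1}^{2d}\big(1-|x_l-v_l|/\Delta\big)_+,\qquad \psi_{v,\alpha}(x):=\phi_v(x)(x-v)^\alpha .
$$
There are $W_k\le Ck^{2d}$ pairs $(v,\alpha)$. The sum $\sum_v\phi_v$ is at most one everywhere and equals one on $[-R_\star,R_\star]^{2d}$.

Let $y=(x-v)/\Delta$, and let $\Pi_1$ denote clipping to $[-1,1]$. For all $x\in\mathbb R^{2d}$,
$$
\psi_{v,\alpha}(x)=\Delta^{|\alpha|}\prod_{l=1}^{2d}(1-|y_l|)_+\,\Pi_1(y_l)^{\alpha_l}.
$$
The product has fewer than $2d+\beta$ factors. Each lies in $[-1,1]$ and is computed exactly by a ReLU network of constant size.

By Proposition 3 of Yarotsky [2017], a ReLU network of depth and size $O(\log(e/\epsilon))$ multiplies two numbers in $[-2,2]$ with error at most $\epsilon$. Iterating it with $\epsilon=c/(nW_k)$ gives a network $\widetilde\psi_{v,\alpha}$ of depth and size $O(\log(en))$ that is uniformly within $1/(nS_\beta W_k)$ of $\psi_{v,\alpha}$.

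Let $\bar f_{k,\theta,Z}$ be defined like $f_{k,\theta,Z}$, with $\psi$ in place of $\widetilde\psi$. For every $(k,\theta,Z)$,
$$
\|f_{k,\theta,Z}-\bar f_{k,\theta,Z}\|_\infty\le1/n,\qquad \|\bar f_{k,\theta,Z}\|_\infty\le C. \tag{A.1}
$$

## Appendix B. Assumptions

Assumptions 1–3 are contained in Assumptions 5–8 of ZRL.

**Assumption 1 (Sampling).** The $X_i$ are i.i.d. from a law $P$ whose head and tail marginals are uniform on $[N]$. Given $X_1,\dots,X_n$, the $\varepsilon_i$ are independent, centered and sub-Gaussian with variance proxy $\sigma_y^2$. The labeled sample is independent of the views.

**Assumption 2 (Smooth scores).** We have $f^\star(h,r,t)=g_r^\star(z_h^\star,z_t^\star)$, where the rows of $Z^\star\in\mathbb R^{N\times d}$ satisfy $\|z_j^\star\|_2\le R_\star-1$. Each $g_r^\star:[-R_\star,R_\star]^{2d}\to[-B,B]$ is continuous, and its weak derivatives of orders $0,\dots,\beta$ are bounded by $S_\beta$. Here $\beta\ge1$ is an integer.

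**Assumption 3 (Alignment).** We have $\sqrt NZ_{\rm sig}=Z^\star A_\star$ with $\|A_\star\|_{\rm op},\|A_\star^{-1}\|_{\rm op}\le\kappa_A$.

**Assumption 4 (Linear Gaussian views).** The kernels are linear and $E_s=V_s+\sigma_sm_s^{-1/2}\xi_s$, where all entries of $\xi_1,\dots,\xi_S$ are independent standard Gaussians. The $V_s$ are deterministic and satisfy $N^{-1}V_sV_s^\top=Z_{\rm sig}\Lambda_sZ_{\rm sig}^\top$, with $Z_{\rm sig}^\top Z_{\rm sig}=I_d$ and $\Lambda_s\succeq\lambda_sI_d\succ0$.

## Appendix C. Proofs

### C.1 Proof of Theorem 1 (subspace recovery)

In this proof, $\|\cdot\|$ is the operator norm. Put $U=Z_{\rm sig}$, $J=N\mathcal I$ and $a_s=\min\{1,N\lambda_s/\sigma_s^2\}$. Concatenate the matrices $\sqrt{a_sm_s}\,E_s/\sigma_s$ into
$$
Y=UT^\top+\xi D^{1/2}.
$$
Here $\xi$ is standard Gaussian, and $D$ is diagonal with $a_s$ repeated $m_s$ times. Then $YY^\top$ is a positive multiple of $\sum_sw_s^\circ K_s^{\rm obs}$, and
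$$
M:=T^\top T\succeq JI_d,\qquad \|D\|\le1,\qquad \operatorname{tr}D^2\le J .
$$
Define $G:=\xi D^{1/2}TM^{-1/2}$, $F:=UM^{1/2}+G$ and $H:=\xi D\xi^\top-(\operatorname{tr}D)I_N-GG^\top$. Expanding gives
$$
YY^\top-(\operatorname{tr}D)I_N=FF^\top+H .
$$

Let $Q$ project onto the orthogonal complement of the columns of $\widehat Z(w^\circ)$. Since $FF^\top\succeq0$ has rank at most $d$, Weyl's inequality gives $\|Q(FF^\top+H)\|\le\|H\|$. Hence $\|QFF^\top\|\le2\|H\|$.

If $\|G\|\le\sqrt J/2$, the smallest singular value of $F$ is at least $\sqrt J/2$, so $\|QF\|\le4\|H\|/\sqrt J$. Since $QU=(QF-QG)M^{-1/2}$,
$$
\|QU\|\le\frac{2\|G\|}{\sqrt J}+\frac{4\|H\|}{J}. \tag{C.1}
$$
If $\|G\|>\sqrt J/2$, then (C.1) holds trivially.

Let $\tau=\log(3/\delta)$. The rows of $G$ are independent centered Gaussians with a common covariance at most $I_d$. Thus $\|G\|\le\sqrt N+\sqrt d+\sqrt{2\tau}$ with probability at least $1-e^{-\tau}$.

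For a unit vector $x$, the variable $x^\top\xi D\xi^\top x-\operatorname{tr}D$ is a centered weighted chi-square. By Lemma 1 of Laurent and Massart [2000], its absolute value exceeds $2\sqrt{Jy}+2y$ with probability at most $2e^{-y}$. Take a union bound over a $1/4$-net of the sphere with at most $9^N$ points. Together with the bound on $G$, this gives, with total probability at least $1-\delta$,
$$
\|H\|\le C\big\{\sqrt{J(N+\tau)}+N+\tau\big\}.
$$
By (C.1) and $\|QU\|\le1$, we get $\|QU\|^2\le C\min\{1,(N+\tau)/J\}$. The theorem follows because $\|\sin\Theta\|_F^2=\|QU\|_F^2\le d\|QU\|^2$. ∎

### C.2 Proof of Theorem 2 (end-to-end risk bound)

We condition on the views throughout. The proof bounds the stochastic error of a union of polynomial models, counts the models allowed by the penalty, and exhibits two comparators. We use three standard facts.

- **Sign patterns** [Warren, 1968; Goldberg and Jerrum, 1995]. Any $\ell\ge p$ real polynomials of degree at most $D$ in $p$ variables realize at most $(8eD\ell/p)^p$ sign vectors in $\{-,0,+\}^\ell$.
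- **VC covering** [Vershynin, 2018, Theorem 8.3.18]. A class of indicators of VC dimension $V$ has $L^2(\mu)$ covering number at most $(2/\epsilon)^{CV}$, for every probability measure $\mu$ and every $\epsilon\in(0,1)$.
- **Dudley's inequality** [Vershynin, 2018, Theorem 8.1.6]. Let $\zeta$ have independent centered sub-Gaussian coordinates with variance proxy one. Let $T$ be a subset of the unit sphere with Euclidean covering numbers $\mathcal N(T,\epsilon)$. With probability at least $1-e^{-\tau}$,
$$
\sup_{v\in T}\langle\zeta,v\rangle\le C\int_0^2\sqrt{\log\mathcal N(T,\epsilon)}\,d\epsilon+C\sqrt{1+\tau}.
$$

**Lemma 5 (Polynomial images).** *Let $p\ge1$, and let $\mathcal V\subset\mathbb R^n$ be a union of at most $e^p$ images of polynomial maps, each with at most $p$ variables and degree at most $D$. For $\zeta$ as above and $\tau>0$, with probability at least $1-e^{-\tau}$,*
$$
\langle\zeta,v\rangle\le C_D\sqrt{p+\tau}\,\|v\|_2\qquad\text{for all }v\in\mathcal V .
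$$

*Proof.* Consider one map $\pi$, and let $T$ consist of the normalized nonzero vectors in its image. Suppose the halfspaces $H_v=\{x:\langle x,v\rangle>0\}$, $v\in T$, shatter $\ell\ge p$ points $x_i$. The sign-pattern bound for the polynomials $\langle x_i,\pi(\cdot)\rangle$ gives $2^\ell\le(8eD\ell/p)^p$. So these halfspaces have VC dimension at most $C_Dp$.

Under the standard Gaussian measure $\mu$,
$$
\|\mathbf 1_{H_v}-\mathbf 1_{H_{v'}}\|_{L^2(\mu)}^2\ge\tfrac14\|v-v'\|_2 ,
$$
because the left side is the angle between $v$ and $v'$ as a fraction of a straight angle. Therefore $\log\mathcal N(T,\epsilon)\le C_Dp\log(16/\epsilon)$ for $\epsilon\le2$. Apply Dudley's inequality at level $\tau+p$ and take a union bound over the maps. ∎

Say that a class $\mathcal A$ of functions on $\mathcal X$ has *size at most $p$* if the following holds for all $x_1,\dots,x_{2n}\in\mathcal X$. The vectors $(a(x_i))_{i\le2n}$, $a\in\mathcal A$, lie in a union of at most $e^p$ polynomial images, each with at most $p$ variables and degree at most $2d+\beta$.

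**Lemma 6 (Uniform risk comparison).** *Suppose $\mathcal A$ has size at most $p\ge1$ and $\|a-f^\star\|_\infty\le b$ on $\mathcal A$, where $b\le C$. With probability at least $1-3e^{-\tau}$, every $a\in\mathcal A$ satisfies*
$$
\|a-f^\star\|_P^2\le8\{L_n(a)-L_n(f^\star)\}+C(p+\tau)/n .
$$

*Proof.* Let $P_n$ be the empirical measure of the $X_i$, and write $q=(a-f^\star)^2$. Apply Lemma 5 to the label noise, conditionally on the $X_i$. With probability at least $1-e^{-\tau}$, for all $a$,
$$
L_n(a)-L_n(f^\star)=P_nq-\frac2n\sum_i\varepsilon_i(a-f^\star)(X_i)\ge\frac12P_nq-C\frac{p+\tau}n .
$$
Let $\eta=C'b^2(p+\tau)/n$ with $C'\ge8$ large. It remains to show that the event $\Omega=\{\exists q:Pq>4P_nq+\eta\}$ has probability at most $2e^{-\tau}$.

We use the classical ghost-sample argument. Draw an independent sample $X_1',\dots,X_n'$ with empirical measure $P_n'$. If $Pq>\eta$, Chebyshev's inequality gives $\mathbb P(P_n'q<Pq/2)\le4b^2/(n\eta)\le1/2$. Hence
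$$
\mathbb P(\Omega)\le2\,\mathbb P(\exists q:P_n'q>2P_nq+\eta/2).
$$
Put $v_i=q(X_i')-q(X_i)$ and $\Sigma=\sum_i\{q(X_i')+q(X_i)\}$. The inequality inside the last probability is equivalent to $3\sum_iv_i>\Sigma+n\eta$.

Swapping each pair $(X_i,X_i')$ at random preserves the joint law and $\Sigma$. It replaces $\sum_iv_i$ by $\langle\zeta,v\rangle$, where $\zeta$ has independent uniform signs. Since $\|v\|_2^2\le b^2\Sigma$, the swapped inequality implies
$$
3\langle\zeta,v\rangle>2\sqrt{n\eta\Sigma}\ge2\sqrt{C'(p+\tau)}\,\|v\|_2 .
$$
Given both samples, the vectors $v$ lie in at most $e^p$ polynomial images with at most $p$ variables and degree at most $2(2d+\beta)$. For large $C'$, Lemma 5 bounds the probability that such a $v$ exists by $e^{-\tau}$. ∎

**Lemma 7 (The penalty controls the size).** *For each integer $p\ge1$, the class $\mathcal A_p:=\{\bar f_{k,\theta,Z}:\operatorname{pen}(k,Z)\le p\}$ has size at most $Cp$.*

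*Proof.* If $p\ge KN^2$, use the linear parametrization of all functions on $\mathcal X$. Otherwise, every member of $\mathcal A_p$ has $Kk^{2d}+\log(en|\mathcal W|)\le p$. Fix $k$, a weight $w$ attaining $\mathcal E(Z)$, and whether $\mathcal E(Z)$ vanishes. There are at most $2n|\mathcal W|\le e^p$ such choices.

The points $-R_\star+i\Delta$, $-1\le i\le k+1$, cut $\mathbb R$ into half-open intervals, which we number from left to right. Given $2n$ triples, let $\iota(Z)$ record the interval containing $Z_{jl}$, for each $l\in[d]$ and each of the at most $4n$ entities $j$ that occur. Once $\iota(Z)$ is fixed, the values of $\bar f_{k,\theta,Z}$ on these triples are polynomials in $(\theta,Z)$ of degree at most $2d+\beta$. We now count variables and values of $\iota(Z)$.

*Case 1: $\mathcal E(Z)=0$.* Then $Z=\widehat Z(w)A$, and $(\theta,A)$ has $KW_k+d^2\le Cp$ entries. The vector $\iota(\widehat Z(w)A)$ is determined by the signs of at most $4nd(k+3)$ affine functions of $A$. It therefore takes at most $(Cnk)^{d^2}\le e^{Cp}$ values.

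*Case 2: $\mathcal E(Z)>0$.* The penalty gives $N\le p$ and $k\sqrt{\mathcal E(Z)}\le e^{p/(2N)}$. In particular, $(\theta,Z)$ has at most $Cp$ entries. With $A=\widehat Z(w)^\top Z$, the Cauchy–Schwarz inequality gives
$$
\|\iota(Z)-\iota(\widehat Z(w)A)\|_1\le Nd+\frac{\sqrt{Nd}\sqrt{N\mathcal E(Z)}}{\Delta}\le2Nd\,e^{p/(2N)} .
$$
The number of vectors in $\mathbb Z^M$ with $\ell_1$ norm at most $bM$ is at most $2^M\binom{M+\lfloor bM\rfloor}{M}\le\{2e(1+b)\}^M$. So the difference above takes at most $(6e)^{Nd}e^{dp/2}\le e^{Cp}$ values. Multiplying by the count in Case 1 finishes the proof. ∎

Let $w$ attain $\mathcal E_\star$, and put $\widetilde Z:=\widehat Z(w)\widehat Z(w)^\top Z^\star$. Then $\mathcal E(\widetilde Z)=0$.

**Lemma 8 (Two comparators).** *For each $k\in[n]$ there is an admissible $\theta^\star$ such that*
$$
\|f_{k,\theta^\star,Z^\star}-f^\star\|_P^2\le C(k^{-2\beta}+n^{-2}),\qquad
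\|f_{k,\theta^\star,\widetilde Z}-f^\star\|_P^2\le C(k^{-2\beta}+n^{-2}+\mathcal E_\star).
$$

*Proof.* The derivatives of $g_r^\star$ up to order $\beta-1$ are Lipschitz on the closed cube. Take $\theta^\star_{r,v,\alpha}=\partial^\alpha g_r^\star(v)/\alpha!$. The $\phi_v$ form a partition of unity on the cube and vanish when $\|x-v\|_\infty\ge\Delta$. Taylor's theorem therefore gives
$$
\Big|\sum_{v,\alpha}\theta^\star_{r,v,\alpha}\psi_{v,\alpha}-g_r^\star\Big|\le Ck^{-\beta}\quad\text{on }[-R_\star,R_\star]^{2d}.
$$
Together with (A.1), this proves the first bound.

For the second, we follow the two-case transfer argument of ZRL. Let $\rho_j=\|\widetilde z_j-z_j^\star\|_2$. If $\rho_h,\rho_t\le1$, then $(\widetilde z_h,\widetilde z_t)$ lies in the cube. Since $g_r^\star$ is Lipschitz,
$$
|(\bar f_{k,\theta^\star,\widetilde Z}-f^\star)(h,r,t)|\le C(k^{-\beta}+\rho_h+\rho_t).
$$
If $\rho_h>1$ or $\rho_t>1$, the same bound follows from boundedness. Square and integrate, using (A.1), the uniform marginals, and $N^{-1}\sum_j\rho_j^2=\mathcal E_\star$. ∎

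**Completion of the proof.**

*Step 1: a simultaneous bound.* Let $\tau=\log(5/\delta)\ge1$. Apply Lemma 6 to each $\mathcal A_p$ at level $\tau+p$. The total failure probability is at most $3e^{-\tau}/(e-1)\le2e^{-\tau}$.

A union bound over the $2^n$ sign vectors gives $\sum_i|\varepsilon_i|\le\sigma_y\sqrt{2n(n\log2+\tau)}$, except with probability $e^{-\tau}$. By (A.1), we then have $|L_n(f_{k,\theta,Z})-L_n(\bar f_{k,\theta,Z})|\le C\tau/n$ uniformly.

Take $p=\lceil\operatorname{pen}(k,Z)\rceil\le2\operatorname{pen}(k,Z)$. On these events, for all $(k,\theta,Z)$,
$$
\|f_{k,\theta,Z}-f^\star\|_P^2\le16\Big\{L_n(f_{k,\theta,Z})-L_n(f^\star)+C_0\frac{\operatorname{pen}(k,Z)}n\Big\}+\frac{C\tau}n .
$$
This defines $C_0$.

*Step 2: the oracle inequality.* Let $f_0$ be a fixed function bounded by $C$. Bernstein's inequality for $P_n(f_0-f^\star)^2$ and the sub-Gaussian bound for the cross term give
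$$
L_n(f_0)-L_n(f^\star)\le C\{\|f_0-f^\star\|_P^2+\tau/n\},
$$
except with probability $2e^{-\tau}$. Apply this to the minimizer on the right side of (C.2) below, which does not depend on the labeled sample. Clipping cannot increase the risk. So Step 1 and (3.1) give, with probability at least $1-\delta$,
$$
\|\widehat f-f^\star\|_P^2\le C\min_{k\in[n],\,Z\in\{Z^\star,\widetilde Z\}}\Big\{\|f_{k,\theta^\star,Z}-f^\star\|_P^2+\frac{\operatorname{pen}(k,Z)}n\Big\}+\frac{C\tau}n+16\delta_{\rm opt}. \tag{C.2}
$$
Lemma 8 now yields (4.2), because for every $k$,
$$
\log(en)/n\le Cn^{-\beta/(\beta+d)}\le C(k^{-2\beta}+k^{2d}/n).
$$

*Step 3: choice of resolution.* If $\Phi_n=1$, then (4.3) follows from clipping. If $\Phi_n=KN^2/n$, use $k=n$ and $Z=Z^\star$ in (C.2). We may therefore assume $\Phi_n=(K/n)^{\beta/(\beta+d)}<1$.

With $k_0=\lfloor(n/K)^{1/(2\beta+2d)}\rfloor$, the bracket in (4.2) is at most $C\Phi_n+\mathcal E_\star$. If $n<N$, this suffices, since $\mathcal E_\star\le R_\star^2$ implies $\mathcal E_\star\le R_\star^2\Psi_n(\mathcal E_\star)$.

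If $n\ge N$, consider also $k=\min\{k_0,\lfloor(n/N)^{1/(2\beta)}\rfloor\}$, and put $x=n\mathcal E_\star^\beta/N$. Then $k^{-2\beta}\le C(\Phi_n+N/n)$ and $k^2\mathcal E_\star\le x^{1/\beta}$. The bracket is at most
$$
C\Phi_n+C\frac Nn\log(e+x).
$$
It remains to replace $x$ by $N$ when $x>N$. With $a=d/(\beta+d)$, we have
$$
aN\log n=N\log(n^a/N)+N\log N\le n^a+N\log N .
$$
Since $x\le Cn$, this gives $\frac Nn\log(e+x)\le C\{\Phi_n+\frac Nn\log(e+N)\}$. Taking the better of the two resolutions proves (4.3). ∎

**Proof of Corollary 3.** Assumption 3 gives $Z^\star=\sqrt NZ_{\rm sig}A_\star^{-1}$. Hence, for every $w\in\mathcal W$,
$$
\mathcal E_\star\le\kappa_A^2\|\sin\Theta(\widehat Z(w),Z_{\rm sig})\|_F^2. \tag{C.3}
$$
The function $\Psi_n$ is nondecreasing. For $a\ge1$ we have $\log(e+a^\beta y)\le(1+\beta\log a)\log(e+y)$, so
$$
\Psi_n(au)\le\beta a\,\Psi_n(u). \tag{C.4}
$$
Apply (4.1) to the deterministic weight minimizing $\mathcal E_{\rm pt}(w,\delta)$ over $\mathcal W$. Then combine (C.3) and (C.4) with (4.3) at level $\delta'$. ∎

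### C.3 Proof of Theorem 4 (minimax rate)

**Upper bound.** Integrating the tail in Theorem 1 and using (C.3) gives $\mathbb E\mathcal E_\star\le C\mathcal E_{\rm lin}$. By (C.4),
$$
\Psi_n(\mathcal E_\star)\le\beta(1+\mathcal E_\star/\mathcal E_{\rm lin})\Psi_n(\mathcal E_{\rm lin}).
$$
Integrate the tail in (4.3), and then average over the views.

The lower bounds rest on three lemmas.

**Lemma 9 (Blockwise Fano inequality).** *Let $q\ge4$, and let each $\omega\in[q]^J$ specify a score $f_\omega$ and a law of the data. Suppose there are $L$ disjoint blocks in $\mathcal X$, each attached to a coordinate $j\in[J]$, with the following properties.*

1. *On the block, $f_\omega$ depends only on $\omega_j$. Distinct values of $\omega_j$ give restrictions at squared $L^2(P)$ distance at least $s$.*
2. *On the block, $\widetilde f$ is computed from data whose law changes by Kullback–Leibler divergence at most $\frac14\log q$ when only $\omega_j$ changes.*

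*Then $\mathbb E\|\widetilde f-f_\omega\|_P^2\ge Ls/16$ when $\omega$ is uniform.*

*Proof.* On each block, decode $\omega_j$ by the restriction nearest to $\widetilde f$. Conditionally on the other coordinates, Fano's inequality gives error probability at least $1-(\frac14\log q+\log2)/\log q\ge\frac14$. An error costs at least $s/4$ on that block. Sum over the blocks. ∎

**Lemma 10 (Completing the coordinates).** *Let $N\ge2d$, $N'\le N/2$, and let $z_1,\dots,z_{N'}$ lie in the unit ball. There are further rows, each either zero or of norm in $[1,2\sqrt d]$, such that $Z^\top Z=NI_d$. They depend on the given rows only through $\sum_{j\le N'}z_jz_j^\top$.*

*Proof.* Diagonalize $NI_d-\sum_{j\le N'}z_jz_j^\top=\sum_{l=1}^db_lv_lv_l^\top$, where $N-N'\le b_l\le N$. Put $M=\lfloor(N-N')/d\rfloor\ge N/(4d)$. Use $M$ copies of each vector $\sqrt{b_l/M}\,v_l$, and set the remaining rows to zero. ∎

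For such $Z$, take $Z^\star=Z$, $Z_{\rm sig}=Z/\sqrt N$ and $A_\star=I_d$. Put $m_s'=\lfloor m_s/d\rfloor$. For each $l\in[d]$, give $V_s$ exactly $m_s'$ columns equal to $\pm\sqrt{\lambda_s/m_s'}\,Z_{\cdot l}$, and set its remaining columns to zero.

Every choice of signs satisfies Assumptions 3 and 4 with $\Lambda_s=\lambda_sI_d$. Let $\mathbb Q_Z$ be the law of the views when the signs are independent and uniform. A risk averaged over these signs is at most the supremum risk. Averaging out the right singular vectors in this way follows the idea of Cai and Zhang [2018].

**Lemma 11 (Information in the views).** *If $Z^\top Z=Z'^\top Z'=NI_d$, then $\operatorname{KL}(\mathbb Q_Z,\mathbb Q_{Z'})\le4d\,\mathcal I\,\|Z-Z'\|_F^2$.*

*Proof.* Let $Q_\mu=\frac12N(\mu,I)+\frac12N(-\mu,I)$, and suppose $\|\mu\|_2^2=\|\mu'\|_2^2=a$. Convexity gives $\operatorname{KL}(Q_\mu,Q_{\mu'})\le\frac12\|\mu-\mu'\|_2^2$.

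The density of $Q_\mu$ relative to $N(0,I)$ is $p_\mu(x)=e^{-a/2}\cosh\langle\mu,x\rangle\ge e^{-a/2}$. Under $N(0,I)$ we have $\mathbb E\,p_\mu p_{\mu'}=\cosh\langle\mu,\mu'\rangle$. So for $a\le1$,
$$
\operatorname{KL}\le\chi^2\le2e^{a/2}\{\cosh a-\cosh\langle\mu,\mu'\rangle\}\le e^{a/2}\sinh(a)\|\mu-\mu'\|_2^2\le2a\|\mu-\mu'\|_2^2 .
$$
Thus $\operatorname{KL}(Q_\mu,Q_{\mu'})\le2\min\{1,a\}\|\mu-\mu'\|_2^2$ for every $a$.

The columns of the matrices $\sqrt{m_s}E_s/\sigma_s$ are independent. For each $(s,l)$, exactly $m_s'$ of them have law $Q_\mu$ with
$$
\mu=\sqrt{\frac{m_s\lambda_s}{m_s'\sigma_s^2}}\,Z_{\cdot l},\qquad \|\mu\|_2^2\le\frac{2dN\lambda_s}{\sigma_s^2}.
$$
The other columns do not depend on $Z$. Summing over columns and views proves the claim. ∎

**Completion of the proof.** Fix a smooth $\varphi:\mathbb R\to[0,1]$ supported in $(-\frac12,\frac12)$ with $\varphi(0)=1$. Below, $c_0>0$ is a sufficiently small constant.

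*Step 1: the cost of the relations.* Let $N_1=\lfloor N/2\rfloor$, and set
$$
k=\max\Big\{1,\Big\lfloor\min\big\{N_1^{1/d},(n/K)^{1/(2\beta+2d)}\big\}\Big\rfloor\Big\},\qquad
\Delta=\frac1{2k\sqrt d},\qquad
\eta^2=c_0\min\Big\{1,\frac{Kk^{2d}}n\Big\}.
$$
Then $c\,\Phi_n\le\eta^2\le c_0k^{-2\beta}$. Place $\lfloor N_1/k^d\rfloor$ entities at each point of $\Delta[k]^d$, and complete the coordinates by Lemma 10. For $\omega_{r,i}\in[4]$, let
$$
g_r(x)=\eta\sum_{i\in[k]^{2d}}\omega_{r,i}\prod_{l=1}^{2d}\varphi(x_l/\Delta-i_l).
$$
The bumps have disjoint supports. Their derivatives up to order $\beta$ are at most $C\eta\Delta^{-\beta}\le C\sqrt{c_0}$, so Assumption 2 holds. On the supports, both entity coordinates are nonzero and have norm at most $3/4$. Hence all scores involving a completing entity vanish.

Block $(r,i)$ consists of the triples with relation $r$ and $(z_h,z_t)=\Delta i$. Its mass lies between $1/(36Kk^{2d})$ and $1/(Kk^{2d})$. Changing $\omega_{r,i}$ changes the score only on this block, by an amount between $\eta$ and $3\eta$. It leaves the views unchanged, so the divergence is at most
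$$
\frac{9n\eta^2}{2\sigma_y^2Kk^{2d}}\le\frac14\log4 .
$$
Lemma 9 gives risk at least $c\eta^2\ge c\,\Phi_n$ for every estimator.

*Step 2: a family of coordinate perturbations.* Let $\nu=n$ for a general estimator and $\nu=n/K$ for a relation-wise one. It remains to prove the lower bound $c\,\Psi_\nu(\mathcal E_{\rm lin})$.

Put $N_0=\lfloor N/6\rfloor\ge N/12$. Reserve $N_0$ *probes*, one *partner* for each probe, and $N_0$ *landmarks* at fixed points of the unit ball. Take $q\ge4$ and a length $\ell$ with $\ell^2\le\mathcal E_{\rm lin}/(64d)$. For $\omega\in[q]^{N_0}$, place probe $j$ and its partner at
$$
(\omega_j\ell/q)\,e_1\qquad\text{and}\qquad\sqrt{1-(\omega_j\ell/q)^2}\;e_1,
$$
where $e_1$ is the first basis vector. Each pair contributes $e_1e_1^\top$ to $Z^\top Z$. One completion from Lemma 10 therefore works for every $\omega$.

Changing one $\omega_j$ moves two rows by at most $\ell$ each. By Lemma 11, the views contribute divergence at most
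$$
8d\,\mathcal I\ell^2\le\tfrac18\le\tfrac18\log q .
$$

Use one fixed function $g$ for all relations. The $N_0K$ blocks are $\{j\}\times\{r\}\times\{\text{landmarks}\}$, where $j$ is a probe. Suppose that, for some $\eta>0$, every change of a single $\omega_j$

- (a) changes each score by at most $2\eta$, and
- (b) changes at least a quarter of the scores in each block of probe $j$ by at least $\eta/4$.

Only triples containing probe $j$ or its partner are affected. They have total mass at most $4/N$, and mass at most $4/(NK)$ within one relation. The labels available on a block thus contribute divergence at most $8\nu\eta^2/(N\sigma_y^2)$. By (b), the separation is $s\ge N_0\eta^2/(64KN^2)$. Lemma 9 gives
$$
\sup_{\mathcal M}\mathbb E\|\widetilde f-f^\star\|_P^2\ge c\eta^2\qquad\text{provided that}\qquad\eta^2\le\frac{\sigma_y^2N\log q}{64\nu}. \tag{C.5}
$$

*Step 3: linear scores.* Take $q=4$, put the landmarks at zero, and set
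$$
g(a,b)=\kappa a_1,\qquad \kappa=\frac{\min\{B,S_\beta\}}{R_\star},\qquad \ell^2=c_0\min\Big\{\mathcal E_{\rm lin},\frac N\nu\Big\},\qquad \eta=\kappa\ell .
$$
Assumption 2, properties (a) and (b), and the condition in (C.5) all hold. The risk is therefore at least $c\min\{\mathcal E_{\rm lin},N/\nu\}$.

Let $y=\min\{N,\nu\mathcal E_{\rm lin}^\beta/N\}$. If $y<4^{2\beta+1}$, this already gives $c\,\Psi_\nu(\mathcal E_{\rm lin})$.

*Step 4: oscillating scores.* Suppose $y\ge4^{2\beta+1}$. Let $q$ be the largest power of two with $q^{2\beta+1}\le y$. Then $4\le q\le N/16\le N_0$ and $\log q\ge c\log(e+y)$. Set
$$
\ell^2=\frac{\mathcal E_{\rm lin}}{64d},\qquad \Delta=\frac\ell q,\qquad \eta^2=c_0\frac{N\log q}\nu .
$$
Place $\lfloor N_0/q\rfloor$ landmarks at each point $l\Delta e_1$, $l\in[q]$, and the remaining landmarks at zero. With $H$ a $q\times q$ Hadamard matrix, define
$$
g(a,b)=\eta\sum_{i,l=1}^qH_{il}\,\varphi(a_1/\Delta-i)\,\varphi(b_1/\Delta-l).
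$$
Its derivatives up to order $\beta$ are at most $C\eta\Delta^{-\beta}$, and
$$
\eta^2\Delta^{-2\beta}=c_0(64d)^\beta\,\frac{q^{2\beta}\log q}{\nu\mathcal E_{\rm lin}^\beta/N}\le c_0(64d)^\beta .
$$
Thus Assumption 2 holds.

Property (a) follows from $|g|\le\eta$. Distinct rows of $H$ differ in $q/2$ positions, so changing $\omega_j$ changes the score by $2\eta$ at $(q/2)\lfloor N_0/q\rfloor\ge N_0/4$ landmarks. This is property (b). The condition in (C.5) holds for small $c_0$, so the risk is at least
$$
c\,\frac N\nu\log(e+y)\ge c\,\Psi_\nu(\mathcal E_{\rm lin}).
$$
Combining Steps 3 and 4 with Step 1 proves both lower bounds. ∎
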